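# Sharp Limits of Ellipsoid Updates with Random Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ellipsoid update of Wada and Fujisaki uses $q$ pairwise obtuse central cuts in dimension $n$ and lowers the logarithm of the volume by about $q/(2n)$. We determine how much one update can achieve when the $q$ cuts have independent, uniformly distributed directions in the metric of the current ellipsoid. Let $q\to\infty$ and $q=o(n)$. The largest possible decrease is asymptotic in probability to $q^2/(8n)$ if $q=o(\sqrt n)$, and to $q^2/(16n\ln(n/q))$ if $q\ge\sqrt n\ln^2n$. In the first range a closed-form update is asymptotically optimal. We also find the limit of all updates certified by products of valid linear inequalities, which include the rule of Wada and Fujisaki. When $q/\sqrt n\to\infty$, this limit is asymptotic to $q\sqrt{\ln(q/\sqrt n)/(2n)}$, a vanishing fraction of the optimum in the second range.

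**Keywords:** Ellipsoid method; Multiple cuts; Randomized algorithms; Completely positive matrices; Semidefinite relaxation.

## 1. INTRODUCTION

A robust feasibility problem asks for a point that meets convex constraints at every value of an uncertain parameter. Stochastic ellipsoid methods (Kanev, De Schutter, and Verhaegen, 2003; Oishi, 2007) sample the parameter and cut the current ellipsoid with a subgradient of a violated constraint. We measure the progress of an update by its *gain*, the decrease in the logarithm of the volume. One central cut in dimension $n$ has gain about $1/(2n)$.

A single sample may violate several constraints. Wada and Fujisaki (2008) select subgradients that are pairwise obtuse in the metric of the ellipsoid and use them in one update. With $q$ selected cuts, the gain is about $q/(2n)$. This raises three questions: how much the selection loses, whether the gain must be linear in $q$, and how far their method of proving containment can go.

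In this paper we answer these questions for cuts with independent, uniformly distributed directions in that metric. Table 1 lists the results. The column "product-certified" covers every ellipsoid whose validity is proved, as theirs is, by adding products of valid linear inequalities to the inequality of the old ellipsoid. The results also hold when all cuts are oriented so as to keep a hidden solution.

Table 1. Asymptotic gain of one update from $q$ random cuts, for $q\to\infty$ and $q=o(n)$

| Range | Obtuse selection (upper bound) | Best product-certified ellipsoid | Best ellipsoid |
|---|---|---|---|
| $q=o(\sqrt n)$ | $\dfrac{\log_2q}{n}$ | $\dfrac{q^2}{8n}$ | $\dfrac{q^2}{8n}$ |
| $q\ge\sqrt n\ln^2n$ | $\dfrac{\log_2q}{n}$ | $q\sqrt{\dfrac{\ln(q/\sqrt n)}{2n}}$ | $\dfrac{q^2}{16n\ln(n/q)}$ |

Although random cuts are nearly orthogonal, their gain is much larger than that of orthogonal cuts. At first, every obtuse *pair* makes its own contribution. For larger $q$, a lower bound on the volume of all enclosing ellipsoids shows that a logarithmic factor is lost. Its proof constructs a distribution on the cut ellipsoid from nonnegative vectors with entries of two very different sizes.

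Several earlier results are close to ours. Rank-two updates go back to Shor and Gershovich (1979) and Ech-Cherif and Ecker (1984), and the dimension-free gain from one strictly obtuse pair appears in Stetsyuk (1996). Mittal and Hanasusanto (2018) formulate the minimum volume ellipsoid problem as a generalized copositive program and approximate it by semidefinite programs. We adopt their copositive viewpoint. For nonnegative principal components of a Gaussian matrix, Montanari and Richard (2016) compute the optimal value, and Bandeira, Kunisky, and Wein (2020) prove a gap for the semidefinite relaxation. We borrow from the latter the idea of adding a multiple of the all-ones matrix. To our knowledge, even the order of the optimal gain from a growing number of random cuts was not previously known.

Section 2 defines the gains and the random models. Section 3 gives an update rule and a lower bound on the volume for deterministic cuts. Section 4 proves the entries of Table 1. Section 5 contains a numerical example, and Section 6 concludes.

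## 2. PROBLEM FORMULATION

Consider constraints $v_i(z,\theta)\le0$ that are convex in $z\in\mathbb R^n$. Let the current ellipsoid be $\{z:(z-z_0)^{\mathrm T}Q^{-1}(z-z_0)\le1\}$. Let $g_1,\dots,g_q$, $q<n$, be linearly independent subgradients of constraints violated at $z_0$. In the coordinates $x=Q^{-1/2}(z-z_0)$, the next ellipsoid must contain

$$\mathcal K\doteq\{x:|x|\le1,\ A^{\mathrm T}x\ge0\},\qquad A\doteq[a_1\ \dots\ a_q],$$

where $a_i$ is a positive multiple of $-Q^{1/2}g_i$. Unless stated otherwise, $|a_i|=1$. We put $H\doteq A^{\mathrm T}A$.

Here $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. The vector of ones is $e$, the sign $\ge$ is entrywise, and $\xi_\pm\doteq\max(\pm\xi,0)$. A symmetric matrix $C$ is *copositive* if $s^{\mathrm T}Cs\ge0$ for all $s\ge0$. A matrix is *completely positive* if it is a finite sum of matrices $ss^{\mathrm T}$ with $s\ge0$.

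The gain of the ellipsoid $\{x:(x-c)^{\mathrm T}M(x-c)\le1\}$ is $\gamma\doteq\frac12\ln\det M$. An upper bound on the gain is thus a lower bound on the volume. We compare three quantities.

**The optimal gain** $\Gamma_{\rm opt}$ is the largest gain of an ellipsoid containing $\mathcal K$.

**The product-certified gain** $\Gamma_{\rm sdp}$ is the supremum of the gains of ellipsoids for which $1-(x-c)^{\mathrm T}M(x-c)$ is a nonnegative combination of

- the function $1-|x|^2$,
- squares of affine functions, and
- products of two affine functions that are each nonnegative on $\mathcal K$.

This class contains the ellipsoid of Wada and Fujisaki (2008), by their equations (14) and (16). An ordinary ellipsoid step adds one such product to the current quadratic (Burrell and Todd, 1985). Hence the class also contains the result of any finite sequence of such steps with cuts valid on $\mathcal K$, including surrogate cuts (Goldfarb and Todd, 1982).

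**The gain of obtuse selection** $\Gamma_{\rm obt}$ is the gain of the Wada–Fujisaki rule on a largest set of cuts with $H_{ij}\le0$ for $i\ne j$. If this set has $\ell$ elements, their volume ratio $f(n,\ell)$ satisfies

$$f(n,\ell)^2=\frac{(1+2\alpha+\ell\alpha^2)^n}{(1+2\alpha)^{n+\ell}},\qquad(n-\ell)\alpha^2+(n-2)\alpha=1,\quad\alpha>0.$$

Since $\alpha=1/n+O(n^{-2})$, we have

$$\Gamma_{\rm obt}=(1+O(1/n))\,\frac{\ell}{2n}.\tag{1}$$

In the *isotropic model*, the $a_i$ are independent and uniform on the unit sphere. In the *oriented model*, each $a_i$ is further conditioned on $a_i^{\mathrm T}x^*\ge0$ for a fixed $x^*\ne0$. For example, the oriented model describes exactly the cuts at $z_0\neq z^*$ for the constraints

$$v_i(z,\theta)=|\theta_i^{\mathrm T}(z-z^*)|,\qquad i=1,\dots,q,$$

when the $\theta_i$ are drawn independently from $N(0,Q^{-1})$. Our problem is to compare the three gains in these models.

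## 3. UPDATE RULE AND LOWER BOUND

The following update needs no obtuseness condition. Its parameters are a copositive matrix $C$ and a number $\alpha\ge0$. The *default choice* is $C_{ij}=(H_{ij})_-$ and $\alpha=1/n$.

**Algorithm 1.**

1. Form $P:=I+A(2\alpha I-C)A^{\mathrm T}$. The update is defined if $P\succ0$.
2. Set $c:=\alpha P^{-1}Ae$ and $\eta:=1+c^{\mathrm T}Pc$.
3. Return $\{x:(x-c)^{\mathrm T}P(x-c)\le\eta\}$.

With $s=A^{\mathrm T}x$, expansion gives

$$\eta-(x-c)^{\mathrm T}P(x-c)=(1-|x|^2)+s^{\mathrm T}Cs+2\alpha\sum_is_i(1-s_i).$$

Therefore the returned ellipsoid contains $\mathcal K$, and it is product-certified if $C\ge0$. Its gain is

$$\gamma=\tfrac12\ln\det\bigl(I+H(2\alpha I-C)\bigr)-\tfrac n2\ln\eta.\tag{2}$$

We estimate determinants by

$$\omega(\mu)\doteq\mu-1-\ln\mu=\int_1^\mu\frac{\xi-1}{\xi}\,d\xi\le\frac{(\mu-1)^2}{2\min(\mu,1)},\qquad\mu>0.\tag{3}$$

**Remark 1.** When $\alpha=0$, the columns of $A$ may have any lengths. Suppose also that $\|H\|^2\le2$ and $H^{1/2}CH^{1/2}\preceq(1-\delta/2)I$ for some $\delta\in(0,1)$. Then $P\succ0$, and (2) and (3) give

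$$\gamma\ge-\tfrac12\operatorname{tr}(HC)-\delta^{-1}\|C\|_F^2.\tag{4}$$

To limit the gain, we use the weak form of the duality between ellipsoids and optimal designs (Titterington, 1975). Let $x$ be any random vector with covariance $\Sigma\succ0$. If $\mathbb E(x-c)^{\mathrm T}M(x-c)\le1$, then $\operatorname{tr}(M\Sigma)\le1$, and the arithmetic–geometric mean inequality yields

$$\gamma\le-\tfrac12\ln\det(n\Sigma).\tag{5}$$

Let $\Pi$ be the orthogonal projector onto $\ker A^{\mathrm T}$. For a $q\times q$ matrix $X\succ0$, define

$$S(X)\doteq AH^{-1}XH^{-1}A^{\mathrm T}+\Pi,\qquad F(X)\doteq\operatorname{tr}(H^{-1}X)-q-\ln\det(H^{-1}X).$$

If $\mu_1,\dots,\mu_q$ are the eigenvalues of $H^{-1}X$, then $F(X)=\sum_i\omega(\mu_i)$. The eigenvalues of $S(X)$ are the $\mu_i$ and $n-q$ ones.

**Lemma 2.** If $X\succ0$ is completely positive and $T\doteq\operatorname{tr}(H^{-1}X)$, then, for any lengths of the $a_i$,

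$$\Gamma_{\rm opt}\le\frac{F(X)}2+\frac{T}{2(n-q)}.\tag{6}$$

**Proof.** Write $X=\sum_ls_ls_l^{\mathrm T}$ with nonzero $s_l\ge0$, and put $x_l=AH^{-1}s_l$. Then $A^{\mathrm T}x_l=s_l$ and $\sum_l|x_l|^2=T$. Let $N=T+n-q$. Place mass $|x_l|^2/N$ at $x_l/|x_l|$, and spread the remaining mass uniformly over the unit sphere of $\ker A^{\mathrm T}$.

This is a probability measure on $\mathcal K$. Its second moment matrix is $R=S(X)/N$ and its mean is $b=N^{-1}\sum_l|x_l|x_l$. The Cauchy–Schwarz inequality gives $bb^{\mathrm T}\preceq(T/N)R$, so $\det(R-bb^{\mathrm T})\ge(1-T/N)\det R$. By (5),

$$\Gamma_{\rm opt}\le\frac n2\ln\frac Nn-\frac12\ln\det(H^{-1}X)+\frac12\ln\Bigl(1+\frac T{n-q}\Bigr).$$

Applying $\ln(1+\xi)\le\xi$ to the first and last terms proves (6). □

For nearly orthogonal cuts, Algorithm 1 meets this bound.

**Theorem 3.** Define

$$\nu\doteq\sum_{i<j}(H_{ij})_-^2,\qquad\varepsilon\doteq\frac qn+\max_i\sum_{j\ne i}|H_{ij}|.$$

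If $\varepsilon$ is below a sufficiently small absolute constant, then Algorithm 1 with the default choice is defined. Its gain, $\Gamma_{\rm sdp}$ and $\Gamma_{\rm opt}$ are each equal to

$$(1+O(\varepsilon))\Bigl(\frac q{2n}+\frac\nu2\Bigr),\tag{7}$$

with an absolute implied constant.

**Proof.** The numbers $\|H-I\|$, $\|C\|$ and $\alpha$ are at most $\varepsilon$. Hence $\|P-I\|=O(\varepsilon)$ and $\eta-1\le(1+O(\varepsilon))q/n^2$. Moreover, $-\operatorname{tr}(HC)=\|C\|_F^2=2\nu$. The matrix $D=H^{1/2}(2\alpha I-C)H^{1/2}$ therefore satisfies

$$\|D\|=O(\varepsilon),\qquad\operatorname{tr}D=\frac{2q}n+2\nu,\qquad\|D\|_F^2\le(1+\varepsilon)^2\Bigl(\frac{4q}{n^2}+2\nu\Bigr).$$

By (3), $\ln\det(I+D)\ge(1-O(\varepsilon))(2q/n+\nu)$. Thus (2) is at least (7).

For the converse, take $X=H+C$. This matrix is nonnegative and strictly diagonally dominant, hence completely positive (Kaykobad, 1987). Indeed, it is a nonnegative diagonal matrix plus $\sum_{i<j}X_{ij}\mathbf 1_{\{i,j\}}\mathbf 1_{\{i,j\}}^{\mathrm T}$, where $\mathbf 1_U$ is the indicator vector of $U$. By (3), $F(X)\le(1+O(\varepsilon))\nu$. Also $T\le(1+O(\varepsilon))q$, and Lemma 2 completes the proof. □

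The first term in (7) is the gain found by Wada and Fujisaki. It is asymptotically optimal for $q=o(n)$ orthogonal cuts. The second term counts every obtuse pair, whether or not it belongs to a large pairwise obtuse set.

## 4. RANDOM CUTS

We work in the isotropic model until Corollary 7. Throughout, $n\to\infty$, $q\to\infty$ and $q=o(n)$. We write

$$r\doteq\frac qn,\qquad y\doteq\frac q{\sqrt n},\qquad L\doteq\ln\frac nq,$$

so that $y^2=qr$ and $L\to\infty$. The relation $\sim$ means that the ratio tends to one in probability, and "with high probability" means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability. For a standard normal variable $Z$ with density $\varphi$, and for $t>0$,

$$\mathbb E(Z-t)_+^2\le\varphi(t)\int_0^\infty\xi^2\exp(-t\xi)\,d\xi=\frac{2\varphi(t)}{t^3}.\tag{8}$$

Rescaling the $a_i$ does not change $\mathcal K$. We may thus use either unit normals or independent Gaussian normals with law $N(0,I/n)$. In both cases,

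$$\|H-I\|=O_P(\sqrt r),\qquad\nu\sim y^2/4,\qquad\|H-I\|_F^2\sim y^2.\tag{9}$$

For Gaussian normals, all singular values of $A$ lie within $\sqrt r+\xi$ of one, except with probability at most $2\exp(-n\xi^2/2)$ (Davidson and Szarek, 2001). The column lengths lie in the same interval, which gives the first relation in both cases. For unit normals, the entries $H_{ij}$, $i<j$, are symmetric and pairwise independent, with $\mathbb EH_{ij}^2=1/n$ and $\mathbb EH_{ij}^4\le3/n^2$. Chebyshev's inequality gives the other two relations. Gaussian lengths multiply these entries uniformly by $1+o_P(1)$, and the diagonal adds only $O_P(r)$ to $\|H-I\|_F^2$.

**Theorem 4.**

(1) With high probability, $\Gamma_{\rm obt}\le(1+o(1))(\log_2q)/n$.

(2) If $q=o(\sqrt n)$, then $\Gamma_{\rm opt}\sim\Gamma_{\rm sdp}\sim q^2/(8n)$. Algorithm 1 with the default choice has the same asymptotic gain.

**Proof.** By Slepian's inequality, $j$ centered jointly Gaussian variables with positive variances and nonpositive correlations are all nonpositive with probability at most $2^{-j}$. Exposing the normals one at a time, we see that $\ell$ given normals are pairwise obtuse with probability at most $2^{-\ell(\ell-1)/2}$. For $\ell=\lceil2\log_2q\rceil+1$, the expected number of such sets is at most $1/\ell!\to0$. Equation (1) gives the first statement.

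For the second, (9) gives $\varepsilon\le r+\sqrt q\,\|H-I\|=O_P(y)=o_P(1)$. We apply Theorem 3, noting that $q/n=o(y^2)$. □

We next show that product-certified updates cannot keep up this quadratic growth.

**Theorem 5.** If $y=q/\sqrt n\to\infty$, then

$$\Gamma_{\rm sdp}\sim y\sqrt{\frac{\ln y}2}.$$

**Proof.** We use unit normals and put $t=\sqrt{2\ln y}$, so that the claimed value is $yt/2$. The density of $\sqrt nH_{ij}$, $i\neq j$, is $c_n(1-\xi^2/n)_+^{(n-3)/2}$ with $c_n\to(2\pi)^{-1/2}$. It is $O(\varphi(\xi))$ everywhere, and it is $(1+o(1))\varphi(\xi)$ uniformly for $|\xi|\le\ln n$.

We first construct an ellipsoid. Fix $\delta\in(0,1)$. Join $i$ and $j$ by an edge if $\sqrt nH_{ij}\le-(1-\delta)t$. The edge probability is $p=y^{-(1-\delta)^2+o(1)}$, so eventually $p\ge1/y$ and $qp\ge\sqrt n$. Each degree is binomial. By Chernoff's bound and a union bound, all degrees are $(1+o(1))qp$ with high probability.

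Let $C\geq 0$ be the adjacency matrix multiplied by $(1-\delta)/(qp)$. Then

$$\|C\|\le1-\delta+o(1),\qquad-\operatorname{tr}(HC)\ge((1-\delta)^2-o(1))yt,\qquad\|C\|_F^2\le2y.$$

By (4), $\Gamma_{\rm sdp}\ge((1-\delta)^2-o(1))yt/2$ with high probability, and $\delta$ is arbitrary.

We now prove the converse. Put

$$\beta^2=t/\sqrt n,\qquad\Delta_{ij}=(H_{ij}+\beta^2)_-,\qquad Y=H+\Delta+\Delta^2,$$

where $\beta>0$ and $\Delta^2$ is the matrix square. Since $\Delta\ge0$, we have $Y+\beta^2ee^{\mathrm T}\ge0$. By (8), $\mathbb E\|\Delta\|_F^2=O(y/t^3)$, so $\|\Delta\|_F^2=o_P(y)$.

We may assume $\|H-I\|\le1/2$. Let $\xi_i$ be the eigenvalues of $\Delta$. By Ostrowski's theorem (Horn and Johnson, 2013), congruence by $H^{-1/2}$ multiplies each ordered eigenvalue by a factor between the extreme eigenvalues of $H^{-1}$. Thus the eigenvalues of $H^{-1}Y$ are

$$\mu_i=1+\zeta_i(\xi_i+\xi_i^2)\ge1/2,\qquad\zeta_i\in[2/3,2].$$

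If $|\xi_i|\le1$, then (3) gives $\omega(\mu_i)\le16\xi_i^2$. Otherwise $\omega(\mu_i)\le\mu_i-1\le4\xi_i^2$. Hence $Y\succ0$ and $F(Y)\le16\|\Delta\|_F^2$.

Let $x$ be a Gaussian vector with mean $b$ and covariance $\Sigma$, where

$$N=\operatorname{tr}S(Y)+\beta^2e^{\mathrm T}H^{-1}e,\qquad b=\frac\beta{\sqrt N}AH^{-1}e,\qquad\Sigma=\frac{S(Y)}N.$$

We claim that, with high probability over $A$, every term of a product certificate has nonnegative expectation over $x$. This holds for squares, and it holds for $1-|x|^2$ because $\mathbb E_x|x|^2=1$.

By Lagrange duality, an affine function that is nonnegative on $\mathcal K$ is a nonnegative combination of the $s_i=a_i^{\mathrm T}x$ and a function $1+w^{\mathrm T}x$ with $|w|\le1$. There are therefore three kinds of product to check.

First, $\mathbb E_xs_is_j=(Y_{ij}+\beta^2)/N\ge0$.

Second, $(1+w^{\mathrm T}x)(1+\tilde w^{\mathrm T}x)$ is nonnegative on the unit ball. By the S-lemma, it is a sum of squares plus a nonnegative multiple of $1-|x|^2$, so its expectation is nonnegative.

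Third, with $Y_i$ denoting the $i$-th column of $Y$,

$$N\,\mathbb E_x\,s_i(1+w^{\mathrm T}x)=\beta\sqrt N(1+w^{\mathrm T}b)+w^{\mathrm T}AH^{-1}Y_i.\tag{10}$$

Since $N\ge n-q$, we have $|b|^2=O(yt/n)\to0$ and eventually $\beta\sqrt N\ge n^{1/4}$. Each column of $\Delta$ has length at most $\|H-I\|$, so $\max_i|Y_i|\le2+\|\Delta\|_F=o_P(n^{1/4})$. As $\|AH^{-1}\|\le\sqrt2$, (10) is nonnegative for all $i$ and $w$ with high probability. This proves the claim.

Consequently (5) applies to every product-certified ellipsoid. Using $n\ln(N/n)\le N-n$, we obtain

$$\Gamma_{\rm sdp}\le\tfrac12F(Y)+\tfrac12\beta^2e^{\mathrm T}H^{-1}e\le(1+o_P(1))\,yt/2.\qquad\square$$

In this range, a product certificate yields a gain of only $O(\sqrt{(\ln n)/n})$ per cut. Our main result gives the limit when no certificate is required.

**Theorem 6.** If $\sqrt n\ln^2n\le q=o(n)$, then

$$\Gamma_{\rm opt}\sim\frac{q^2}{16\,n\ln(n/q)}.$$

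**Proof.** We use Gaussian normals. The claimed value is $y^2/(16L)$, and the assumption implies $y\ge L^2$. Define $t$ and $\lambda$ by

$$\mathbb P\{Z\ge t\}=r,\qquad\lambda=\varphi(t)/r.$$

Then $t\sim\lambda\sim\sqrt{2L}$.

*Step 1: an ellipsoid with this gain.* Let

$$\Xi=\max_{s\ge0,\ |s|=1}\bigl(\sqrt n\,|As|-t\,e^{\mathrm T}s\bigr).$$

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007). Apply it to

$$\sqrt n\,w^{\mathrm T}As-te^{\mathrm T}s\qquad\text{and}\qquad g^{\mathrm T}w+\tilde g^{\mathrm T}s-te^{\mathrm T}s,$$

indexed by unit vectors $w$ and $s\ge0$, where $g,\tilde g$ are independent standard Gaussian vectors. The increment condition is the inequality $\|ws^{\mathrm T}-w's'^{\mathrm T}\|_F^2\le|w-w'|^2+|s-s'|^2$ for unit vectors. With (8), we get

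$$\mathbb E\,\Xi\le\sqrt n+\sqrt{q\,\mathbb E(Z-t)_+^2}=\sqrt n\,\bigl(1+O(r/\sqrt L)\bigr).$$

As a 1-Lipschitz function of the standard Gaussian matrix $\sqrt nA$, the variable $\Xi$ has variance at most one. Since $n^{-1/2}=r/y$, it follows that

$$|As|\le(1+o_P(r))|s|+\frac t{\sqrt n}\,e^{\mathrm T}s\qquad\text{for all }s\ge0.$$

We square this, using $(\xi+\zeta)^2\le(1+r/2)\xi^2+(1+2/r)\zeta^2$. For fixed $\delta\in(0,1)$, we find that

$$C=\frac{1-\delta}{2t^2}\left[\Bigl(1+\frac{(1+\delta)r}2\Bigr)I-H+\frac{(2+r)t^2}{q}\,ee^{\mathrm T}\right]\tag{11}$$

is copositive with high probability.

By (9), $\|C\|\le1-\delta+o_P(1)$ and $\|C\|_F^2=O_P(y^2/L^2+1)$. Furthermore, $\operatorname{tr}(H-I)=O_P(\sqrt r)$. Hence $\operatorname{tr}(H^2-H)\sim y^2$ and $r\operatorname{tr}H\sim y^2$, which give

$$-\operatorname{tr}(HC)\sim\frac{(1-\delta)^2y^2}{4t^2}.$$

By (4), $\Gamma_{\rm opt}\ge((1-\delta)^2-o_P(1))\,y^2/(16L)$, and $\delta$ is arbitrary.

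*Step 2: a completely positive matrix.* Put

$$k=\lceil L^{5/2}\rceil,\qquad\tau=\frac{\sqrt r}{2\lambda},\qquad\psi(\xi)=\frac{\mathbf 1\{\xi\ge t\}}r-1.$$

For each $k$-element set $U\subset\{1,\dots,q\}$, let $w_U$ be the unit vector in the direction of $\sum_{i\in U}a_i$. Define vectors $u=u(U)$ and $d=d(U)$ by

$$u=\sqrt{q/k}\;\mathbf 1_U,\qquad d_j=\begin{cases}\tau\,\psi(\sqrt n\,w_U^{\mathrm T}a_j),&j\notin U,\\0,&j\in U.\end{cases}\tag{12}$$

Since $\psi\ge-1$, the vector $s=u+d+\tau e$ is nonnegative. It has large entries on $U$ and small positive entries at the other cuts best aligned with $w_U$.

Write $\langle\cdot\rangle$ for the average over all $U$, with $A$ fixed. Directly,

$$\langle u\rangle=\sqrt{k/q}\;e,\qquad\langle uu^{\mathrm T}\rangle=\Bigl(1-\frac{k-1}{q-1}\Bigr)I+\frac{k-1}{q-1}\,ee^{\mathrm T}.$$

Lemma 8 (see Appendix A) handles the terms that involve $d$. It gives a deterministic $\sigma=O(1/L)$ such that each of the matrices

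$$\langle ud^{\mathrm T}+du^{\mathrm T}\rangle-(H-I),\qquad\langle dd^{\mathrm T}\rangle-\sigma I,\qquad\tau e\langle d\rangle^{\mathrm T}$$

has expected squared Frobenius norm $O(y^2L^{-3/2})$. Here we use $r=\exp(-L)$ and $y^2\ge L^4$. The diagonal of the first matrix contributes only $2r$, because $u_jd_j=0$. Expanding $\langle ss^{\mathrm T}\rangle$, we obtain

$$\langle ss^{\mathrm T}\rangle+L^{-1}I=H+\sigma_1I+\frac{\kappa_1}q\,ee^{\mathrm T}+\Delta_1,\tag{13}$$

where $\sigma_1=O(1/L)$, $\|\Delta_1\|_F^2=O_P(y^2L^{-3/2})$, and

$$\kappa_1=q\tau^2+2\tau\sqrt{kq}+q\,\frac{k-1}{q-1}\sim\frac{y^2}{8L}.$$

The last relation holds because $q\tau^2=y^2/(4\lambda^2)$ and $k=o(y^2/L)$.

Let $X$ be the matrix (13) divided by $1+\sigma_1$. It is completely positive, and eventually $X\succeq I/(2L)$. Since

$$\frac{H+\sigma_1I}{1+\sigma_1}-H=-\frac{\sigma_1}{1+\sigma_1}(H-I)$$

has squared Frobenius norm $O_P(y^2/L^2)$, we have

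$$X=H+\frac\kappa q\,ee^{\mathrm T}+\Delta,\qquad\kappa\sim\frac{y^2}{8L},\qquad\|\Delta\|_F^2=O_P(y^2L^{-3/2}).\tag{14}$$

*Step 3: no ellipsoid does better.* Let $\mu_1\ge\dots\ge\mu_q$ be the eigenvalues of $H^{-1/2}XH^{-1/2}$. Without the term $\Delta$, they would be $1+\kappa',1,\dots,1$, where $\kappa'=\kappa\,e^{\mathrm T}H^{-1}e/q\sim\kappa$. By the Hoffman–Wielandt inequality (Horn and Johnson, 2013), the distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance. Therefore

$$(\mu_1-1-\kappa')^2+\sum_{i\ge2}(\mu_i-1)^2=O_P(y^2L^{-3/2}).$$

In particular, $\omega(\mu_1)\sim\kappa$ and $T=\sum_i\mu_i=O_P(q)$.

With high probability, all $\mu_i\ge1/(3L)$. On this range $\omega(\mu)\le4\ln(3L)(\mu-1)^2$, by (3) if $\mu\ge1/2$ and by $\omega(\mu)\le\ln(3L)$ otherwise. Hence

$$F(X)\le(1+o_P(1))\kappa+O_P(y^2L^{-3/2}\ln L)=(1+o_P(1))\frac{y^2}{8L}.$$

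Lemma 2 gives $\Gamma_{\rm opt}\le(1+o_P(1))\,y^2/(16L)$, which matches Step 1. □

Theorems 5 and 6 show that $\Gamma_{\rm sdp}/\Gamma_{\rm opt}\to0$ in probability throughout the range of Theorem 6. A nearly optimal ellipsoid is nevertheless explicit: use Algorithm 1 with $\alpha=0$ and the matrix (11) for a small $\delta$. With high probability it contains $\mathcal K$ but has no product certificate.

Finally, we turn to cuts that all keep a hidden solution.

**Corollary 7.** Theorems 4, 5 and 6 also hold in the oriented model.

**Proof.** Start from the isotropic model, with either scaling. Let $\xi\in\mathbb R^q$ collect the components of the normals along $x^*$. Replacing these by their absolute values produces the oriented model. The new Gram matrix $\tilde H$ satisfies

$$\tilde H\ge H,\qquad\|\tilde H-H\|_F\le2|\xi|^2=O_P(r).$$

By the first inequality, no new obtuse pair appears. By the second, (9) is preserved, since $r=o(y)$. This proves Theorem 4.

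For the constructions in Theorems 5 and 6, keep the matrices $C$ built from $H$. The bound (4) changes by only $o_P(1)\|C\|_F$. For the converse in Theorem 5, build $\Delta$ from $\tilde H$, which changes $\|\Delta\|_F$ by $o_P(1)$. For the converse in Theorem 6, keep $X$, for which (14) remains true with $\tilde H$ in place of $H$. □

## 5. NUMERICAL EXAMPLE

We take $n=20$ and $q=3$, the sizes in the control example of Wada and Fujisaki (2008). Random inner products have size about $1/\sqrt{20}$ in this dimension, so we choose

$$H_{12}=H_{13}=-0.2,\qquad H_{23}=0.2.$$

Obtuse selection can keep only two cuts, and its volume ratio is $f(20,2)\approx0.951$.

Algorithm 1 with the default choice uses all three cuts and both obtuse pairs. In (2), the determinant is approximately $1.4057$ and $\eta\approx1.00736$. The volume ratio is approximately $0.908$, which is also smaller than $f(20,3)\approx0.927$.

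In Lemma 2, the matrix $X=H+C$ gives $T=22/7$ and $\det(H^{-1}X)=15/14$. Hence no enclosing ellipsoid has a volume ratio below $0.878$.

## 6. CONCLUSION

We have determined, with the leading constants, the optimal gain of one update from $q\to\infty$ isotropic or oriented random cuts, for $q=o(\sqrt n)$ and for $\sqrt n\ln^2n\le q=o(n)$. In the first range, adding products of obtuse pairs to an update of the Wada–Fujisaki type is asymptotically optimal. In the second, every product-certified update loses almost all of the available gain.

The asymptotics of $\Gamma_{\rm opt}$ between these two ranges remain open. Our results also concern a single update. When the sampling distribution is fixed, the law of the normalized cuts changes with the ellipsoid, and an iteration bound would require an analysis of that change.

## Appendix A. COMPLEMENTS TO THEOREM 6

**Lemma 8.** Under the assumptions of Theorem 6, let $u$ and $d$ be given by (12), and put $\sigma=\tau^2(1/r-1)(1-k/q)=O(1/L)$. Then

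$$\mathbb E\sum_{i\ne j}\bigl(\langle u_id_j\rangle-H_{ij}/2\bigr)^2=O(y^2L/k),\tag{A.1}$$

$$\mathbb E\,|\langle d\rangle|^2=O(rk),\tag{A.2}$$

$$\mathbb E\,\|\langle dd^{\mathrm T}\rangle-\sigma I\|_F^2=O(y^2r+k/L).\tag{A.3}$$

**Proof.** Let $U,U'$ be independent uniform $k$-element sets, independent of $A$. Put

$$J=\#(U\cap U'),\qquad\rho=w_U^{\mathrm T}w_{U'},\qquad\chi_j=\mathbf 1\{j\notin U\cup U'\}.$$

*The overlap.* Since $k=O(\ln^{5/2}n)$ and $q\ge\sqrt n$, eventually $k^2/q\le n^{-1/3}$. Counting common elements gives, for integers $m\ge1$,

$$\mathbb EJ=k^2/q,\qquad\mathbb EJ^2\le2k^2/q,\qquad\mathbb P\{J\ge m\}\le(k^2/q)^m.$$

Conditionally on $i\in U\cap U'$, the last bound holds for $J-1$.

Given $U,U'$, the coordinates of $k^{-1/2}\sum_{i\in U}a_i$ and $k^{-1/2}\sum_{i\in U'}a_i$ form $n$ independent Gaussian pairs with variances $1/n$ and correlation $J/k$. Apply Bernstein's inequality to the two squared lengths and to the inner product. For absolute constants $c_1,c_2>0$, we obtain

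$$\mathbb P\{|\rho-J/k|>\xi\mid U,U'\}\le c_1\exp(-c_2n\xi^2),\qquad\xi\ge0.\tag{A.4}$$

Hence $\mathbb E\rho^2=O(1/q)$. Moreover $k/t^2\to\infty$, so the event $|\rho|>t^{-2}$ has probability smaller than every fixed power of $1/n$. This also holds conditionally on $i\in U\cap U'$.

*The correlation function.* Let $h(\rho)=\mathbb E\,\psi(Z)\psi(Z')$ for a standard Gaussian pair with correlation $\rho$. Then $h(0)=0$ and $|h|\le1/r\le n$. The derivative of $\mathbb P\{Z\ge t,Z'\ge t\}$ with respect to $\rho$ is the joint density at $(t,t)$ (Plackett, 1954). Thus

$$h'(\rho)=\frac{\lambda^2}{\sqrt{1-\rho^2}}\exp\Bigl(\frac{t^2\rho}{1+\rho}\Bigr).$$

For $|\rho|\le t^{-2}$, this gives

$$h(\rho)=\lambda^2\rho+O(L^2\rho^2),\qquad|h(\rho)|=O(L|\rho|).\tag{A.5}$$

The event $|\rho|>t^{-2}$ contributes $O(n^{-10})$ to each expectation below, and we absorb this in the error terms. For $j\notin U\cup U'$, integrating over $a_j$ alone gives

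$$\mathbb E_{a_j}\,d_j(U)d_j(U')=\tau^2h(\rho).\tag{A.6}$$

*Proof of (A.1).* Fix $i\ne j$ and put $B=\langle u_id_j\rangle$. This is $\sqrt{k/q}$ times the average of $d_j(U)$ over the sets containing $i$. Conditionally on $i\in U\cap U'$, we have $J=1$ and $\chi_j=1$ except with probability $O(n^{-1/3})$. By (A.4), the conditional expectations of $\rho\chi_j$ and $\rho^2$ are $1/k+O(n^{-1/3})$ and $O(k^{-2})$. Equations (A.5) and (A.6) give

$$\mathbb EB^2=\frac kq\,\tau^2\,\frac{\lambda^2}k\bigl(1+O(L/k)\bigr)=\frac{1+O(L/k)}{4n}.$$

Next let $i\in U$ and $j\notin U$. Since $\mathbb EZ\psi(Z)=\lambda$,

$$\mathbb E_{a_j}\,d_jH_{ij}=\frac{\tau\lambda}{\sqrt n}\,w_U^{\mathrm T}a_i.$$

By symmetry, $\mathbb E\,w_U^{\mathrm T}a_i=k^{-1}\mathbb E|\sum_{l\in U}a_l|=k^{-1/2}(1+O(1/n))$. A fraction $O(k/q)$ of the sets containing $i$ also contain $j$. Therefore

$$\mathbb E\,BH_{ij}=\frac{1+O(k/q)}{2n}.$$

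As $\mathbb EH_{ij}^2=1/n$, the leading terms cancel in $\mathbb E(B-H_{ij}/2)^2$, leaving $O(L/(kn))$. Summing over $i\neq j$ proves (A.1).

*Proof of (A.2).* If $J=0$, then $w_U$ and $w_{U'}$ are independent and symmetric, so $\mathbb E[\rho\mid U,U']=0$. If $J\ge1$, then (A.4) gives $\mathbb E[|\rho|\mid U,U']\le2J/k$ for large $n$. Thus $|\mathbb E\rho\chi_j|\le2k/q$, and

$$\mathbb E\langle d_j\rangle^2=\tau^2\,\mathbb E\,h(\rho)\chi_j=\tau^2\,O\Bigl(\frac{Lk+L^2}q\Bigr)=O\Bigl(\frac{rk}q\Bigr).$$

Summing over $j$ proves (A.2).

*Proof of (A.3).* For $i\ne j$, apply (A.6) to the independent vectors $a_i$ and $a_j$. With (A.5),

$$\mathbb E\langle d_id_j\rangle^2=\tau^4\,\mathbb E\,h(\rho)^2\chi_i\chi_j=O(\tau^4L^2/q)=O(r^2/q).$$

The off-diagonal entries therefore contribute $O(qr^2)=O(y^2r)$. On the diagonal, the identity $\psi^2=(1/r-2)\psi+(1/r-1)$ gives

$$\langle d_j^2\rangle-\sigma=\tau(1/r-2)\langle d_j\rangle.$$

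By (A.2), these entries contribute $O(\tau^2k/r)=O(k/L)$. □
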